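# OPTIMAL DIMENSION-FREE COMPLEXITY OF GOLDSTEIN-TYPE SOLUTIONS FOR NON-LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hai [Pac. J. Optim. 17 (2021) 269–288] proved that two linesearch-free algorithms converge for solvable, continuous, pseudomonotone variational inequalities in which the mapping varies by at most $\mu$ over distances at most $\delta$. We determine how many evaluations of the mapping this class requires when the dimension is unrestricted. No finite number guarantees a small pointwise residual. Following Goldstein, we therefore ask for a point at which some average of the values taken within distance $\delta$ has residual at most $\varepsilon$. If a solution lies within distance $R$ of the starting point, $R\ge46\delta$ and $\mu\ge17\varepsilon$, the answer is $(R\mu/(\delta\varepsilon))^2$, up to absolute constants. The upper bound is attained by a deterministic linesearch-free algorithm with one projection per evaluation, which needs neither continuity nor the values of $R$ and $\mu$. The lower bound holds for all randomized algorithms, on an explicit high-dimensional network flow polytope that is known in advance. For bounded continuous monotone mappings, the factor $(R/\delta)^2$ can be replaced by $\log^3(R/\delta)$.

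**Key words:** *variational inequality, pseudomonotonicity, linesearch-free algorithm, oracle complexity, lower bound*

**Mathematics Subject Classification:** *47J20, 49J40, 65K15, 90C60*

---

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a mapping $A:\mathbb R^m\to\mathbb R^m$, consider the problem

$$\text{find }x^*\in C\text{ such that }\langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C.\tag{VI(A,C)}$$

We write $Sol(A,C)$ for its set of solutions; see [10] for background. The classical methods of Korpelevich [15] and Tseng [22] choose their step size from a Lipschitz constant or by a line search. Hai [12] showed that both can be avoided. One of the two algorithms in [12] is

$$\begin{cases}\lambda_k=\alpha_k/\max\{1,\|A(x^k)\|\},\\ y^k=P_C(x^k-\lambda_kA(x^k)),\\ x^{k+1}=y^k+\lambda_k[A(x^k)-A(y^k)],\end{cases}\tag{1.1}$$

where $\alpha_k$ is reduced by a fixed factor whenever a local test fails. It converges if the problem is solvable, $A$ is continuous and pseudomonotone on $C$, and

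$$x\in\mathbb R^m,\ y\in C,\ \|x-y\|\le\delta\ \Longrightarrow\ \|A(x)-A(y)\|\le\mu\tag{1.2}$$

for some $\delta,\mu>0$. This makes each iteration cheap, but it gives no information on the number of iterations. We ask what the total cost of a problem in this class is, and whether a linesearch-free algorithm can attain it.

The results known to us leave this question open. Recent linesearch-free methods [16, 19] assume local Lipschitz continuity, and [23] proves convergence for quasimonotone non-Lipschitz mappings. Dang and Lan [8] use a line search to obtain an $O(\varepsilon^{-2/\nu})$ bound for $\nu$-Hölder mappings, but (1.2) supplies no modulus of continuity. Konnov's combined relaxation methods [14] treat even multivalued mappings, by means of an inner direction-finding procedure. The ellipsoid methods of [2, 21] work under the Minty condition, with a cost that grows with $m$.

The question requires a suitable notion of accuracy, since no bound of any size exists for the usual residual (Corollary 4.1). We use the relaxation introduced by Goldstein [11], which is now standard in nonsmooth nonconvex minimization [7, 13, 24]. A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* if it has residual at most $\varepsilon$ once $A(x)$ is replaced by a convex combination of the values of $A$ at feasible points within distance $\delta$ of $x$.

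Let $R$ bound the distance from the starting point to a solution. Our main result is that, for $R\ge46\delta$ and $\mu\ge17\varepsilon$, the dimension-free complexity of finding a $(\delta,\varepsilon)$-solution in the class of [12] is

$$\Theta\!\left(\frac{R^2}{\delta^2}\cdot\frac{\mu^2}{\varepsilon^2}\right).\tag{1.3}$$

The upper bound comes from a new Tseng-type algorithm without line search. The lower bound is the more substantial half. It says that the two factors in (1.3) must be multiplied, even if line searches, cutting planes, randomization and unlimited projections are allowed. It also separates pseudomonotone from monotone problems. For bounded continuous monotone mappings the dependence on $R/\delta$ is polylogarithmic, whereas our hard pseudomonotone mappings, which are also bounded and continuous, force a quadratic dependence.

Section 2 contains the definitions and two lemmas. Section 3 proves both halves of (1.3). Section 4 treats pointwise residuals, convergence to an exact solution, monotone mappings and the role of the feasible set.

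## 2 Preliminaries

We write $P_C$ for the Euclidean projection onto $C$, and $t_+=\max\{t,0\}$.

**Proposition 2.1** ([3])**.** *The mapping $P_C$ is nonexpansive, and $\langle x-P_C(x),y-P_C(x)\rangle\le0$ for all $x\in\mathbb R^m$, $y\in C$.*

**Definition 2.2.** The mapping $A$ is *monotone* on $C$ if $\langle A(y)-A(x),y-x\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if, for all $x,y\in C$,

$$\langle A(x),y-x\rangle\ge0\ \Longrightarrow\ \langle A(y),y-x\rangle\ge0.$$

**Definition 2.3.** A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* of VI$(A,C)$ if there is a vector

$$v\in\operatorname{conv}\{A(y):y\in C,\ \|y-x\|\le\delta\}$$

such that

$$\langle v,y-x\rangle\ge-\varepsilon\|y-x\|\quad\forall y\in C.\tag{2.1}$$

A $(0,\varepsilon)$-solution is called an *$\varepsilon$-solution*.

When $C=\mathbb R^m$, condition (2.1) means $\|v\|\le\varepsilon$. Every $\varepsilon$-solution satisfies the usual stopping criterion $\|x-P_C(x-A(x))\|\le\varepsilon$.

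**Definition 2.4.** A *randomized algorithm with $T$ evaluations* is given $C$, the starting point and all numerical parameters. It evaluates $A$ at no more than $T$ points of $\mathbb R^m$ and returns a point of $C$. Each of these points is an arbitrary measurable function of a random seed and of the values of $A$ seen so far. Computations involving only $C$ are free.

The next two lemmas provide the components of the hard problems. The first concerns a mapping that keeps the initial part, of norm at most $1/2$, of a vector of deficits.

**Lemma 2.5.** *For $z\in\mathbb R^N$, put $g_i=(1-z_i)_+$ and*

$$p_i(z)=\min\Big\{g_i,\ \Big(\tfrac14-\sum_{l<i}g_l^2\Big)_+^{1/2}\Big\},\qquad i=1,\dots,N.$$

*For all $z,z'\in\mathbb R^N$, the following hold.*

(i) *$p(z)\ge0$, $\|p(z)\|\le1/2$, and $p_i(z)=0$ whenever $z_i\ge1$.*

(ii) *If $z_i\le1/2$, then $\|p(z)\|=1/2$ and $p_l(z)=0$ for all $l>i$.*

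(iii) *$\|p(z)-p(z')\|^2\le\|z-z'\|$.*

(iv) *If $\langle p(z),z'-z\rangle\le0$, then $\langle p(z'),z-z'\rangle\ge0$.*

*Proof.* Write $p=p(z)$ and $p'=p(z')$. If $\|g\|\le1/2$, then $p=g$, and we put

$$O(z)=\{w:w_l\ge1\text{ for all }l\}.$$

Otherwise, let $j$ be the first index with $\sum_{l\le j}g_l^2>1/4$. Then $p_l=g_l$ for $l<j$, $p_j<g_j$, $p_l=0$ for $l>j$, and $\|p\|=1/2$. In this case $z_j+p_j<1$, and we put

$$O(z)=\{w:w_l\ge1\text{ for }l<j,\ \ w_j\ge z_j+p_j\}.$$

These descriptions give (i) and (ii). In both cases $z+p=P_{O(z)}(z)$.

The sets $O(z)$ are totally ordered by inclusion, and $\|p\|=1/2$ unless $O(z)$ is the smallest of them. After interchanging $z$ and $z'$ if necessary, we therefore have $O(z')\subset O(z)$ and $\|p'\|\le\|p\|$. Since $z'+p'\in O(z)$, Proposition 2.1 gives

$$\langle p,z'-z\rangle\ge\|p\|^2-\langle p,p'\rangle\ge\tfrac12\|p-p'\|^2.$$

Thus, for either order of the two points,

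$$\max\{\langle p,z'-z\rangle,\ \langle p',z-z'\rangle\}\ge\tfrac12\|p-p'\|^2.\tag{2.2}$$

The left side is at most $\frac12\|z-z'\|$, which proves (iii). Assertion (iv) is immediate when $p=p'$ and follows from (2.2) when $p\ne p'$. □

The second lemma describes a smoothed minimum that favors early coordinates.

**Lemma 2.6.** *Let $\kappa>0$ and let $\Delta$ be the unit simplex of $\mathbb R^n$. For $f\in\mathbb R^n$, let $\alpha(f)$ be the unique minimizer in*

$$\psi(f)=\min_{\alpha\in\Delta}\Big\{\sum_{l=1}^n\alpha_l(f_l+2\kappa l)+\frac\kappa2\|\alpha\|^2\Big\}.\tag{2.3}$$

*Then $\psi$ and $\alpha$ are continuous, and the following hold.*

(i) *$\psi(f')\le\psi(f)+\langle\alpha(f),f'-f\rangle$ for all $f'\in\mathbb R^n$.*

(ii) *$\min_lf_l\le\langle\alpha(f),f\rangle\le\psi(f)\le\min_lf_l+3\kappa n$.*

(iii) *If $f\ge0$ and $f_l\le\kappa$, then $\alpha_j(f)=0$ for all $j>l$.*

*Proof.* The vector $\alpha(f)$ is the projection of $(-f_l/\kappa-2l)_l$ onto $\Delta$, which gives continuity. For (i), use $\alpha(f)$ as a competitor in the definition of $\psi(f')$. The first two inequalities in (ii) are clear, and the last follows by using a vertex of $\Delta$.

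For (iii), suppose that $\alpha_j>0$ for some $j>l$. Optimality gives

$$f_j+2\kappa j+\kappa\alpha_j\le f_l+2\kappa l+\kappa\alpha_l.$$

The left side exceeds $2\kappa(l+1)$ and the right side does not, a contradiction. □

## 3 Main Results

**Assumption 3.1.** For the upper bound we require only the following.

(B1) There is $x^*\in C$ with $\|x^0-x^*\|\le R$ and $\langle A(y),y-x^*\rangle\ge0$ for all $y\in C$.

(B2) If $x,y\in C$ and $\|x-y\|\le\delta$, then $\|A(x)-A(y)\|\le\mu$.

Condition (B1) is the Minty condition. It holds whenever $A$ is pseudomonotone on $C$ and a solution lies within distance $R$ of $x^0$. Condition (B2) follows from (1.2), and it remains true when $\delta$ is decreased. Continuity is not assumed.

**Algorithm 3.2** (Tseng-type algorithm with accumulated values)**.**

**Step 0.** Choose $x^0\in C$ and tolerances $\delta,\varepsilon>0$. Set $r=\delta/2$, $J=1$, $k=0$.

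**Step 1.** Set $\lambda=r/(\varepsilon J)$, $a=A(x^k)$, $s=a$, $E_0=0$, $j=1$.

**Step 2.** Compute

$$y^j=P_C(x^k-\lambda s),\qquad D=\|y^j-x^k\|.$$

**If** $D\le r$ and $j=J$, **then** return $y^j$ and $v=s/J$, and STOP. Otherwise compute

$$b^j=A(y^j),\qquad E_j=E_{j-1}+\lambda^2\|b^j-a\|^2.$$

**If** $D\le r$, **then** set $s:=s+b^j$, $j:=j+1$ and repeat **Step 2**.

**Step 3.** **If** $E_j\le D^2/9$, **then** set

$$x^{k+1}=P_C\Big(\tfrac12x^k+\tfrac12\big[y^j+\lambda(a-b^j)\big]\Big),$$

**else** set $x^{k+1}=x^k$ and $J:=2J$. Increase $k$ by one and go to **Step 1**.

A *stage* is the work done for one value of $k$. A stage that reaches Step 3 is *successful* if the test there holds, and *failed* otherwise. If the points $y^j$ remain near $x^k$ for $J$ iterations, the average of the collected values is the required vector $v$. If they leave, the averaging in Step 3 converts the distance travelled into progress toward $x^*$.

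**Theorem 3.3.** *Under Assumption 3.1, Algorithm 3.2 returns a $(\delta,\varepsilon)$-solution after at most*

$$\Big(\frac{72R^2}{\delta^2}+3\Big)\Big(\frac{18\mu^2}{\varepsilon^2}+2\Big)\tag{3.1}$$

*evaluations of $A$ and at most as many projections onto $C$.*

*Proof.* **Claim 1:** *The returned point is a $(\delta,\varepsilon)$-solution.*

At termination, $v$ is the average of the values of $A$ at $x^k,y^1,\dots,y^{J-1}$. These points and $y^J$ are feasible and lie within distance $r$ of $x^k$. Hence they all lie within distance $\delta$ of $y^J$. Moreover, $y^J=P_C(x^k-(r/\varepsilon)v)$, so for every $y\in C$,

$$\langle v,y-y^J\rangle\ge\frac\varepsilon r\langle x^k-y^J,y-y^J\rangle\ge-\varepsilon\|y-y^J\|.$$

**Claim 2:** *Every successful stage satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\delta^2/72.\tag{3.2}$$

Within the stage, put $w^0=x^k$, $w^i=y^i+\lambda(a-b^i)$ for $i\ge1$, and

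$$F_i(y)=\tfrac12\|y-x^k\|^2+\lambda\sum_{l=1}^i\langle b^l,y-y^l\rangle.$$

We show by induction that

$$F_i(y)\ge\tfrac12\|y-w^i\|^2-\tfrac12E_i\quad\forall y\in C.\tag{3.3}$$

For $i=0$ this is an equality. For $i\ge1$, the point $y^i$ minimizes the 1-strongly convex function $F_{i-1}+\lambda\langle a,\cdot\rangle$ over $C$. Hence, for $y\in C$,

$$\begin{aligned}F_i(y)&=F_{i-1}(y)+\lambda\langle a,y-y^i\rangle+\lambda\langle b^i-a,y-y^i\rangle\\&\ge F_{i-1}(y^i)+\tfrac12\|y-y^i\|^2+\lambda\langle b^i-a,y-y^i\rangle\\&=F_{i-1}(y^i)+\tfrac12\|y-w^i\|^2-\tfrac12\lambda^2\|b^i-a\|^2.\end{aligned}$$

The induction hypothesis gives $F_{i-1}(y^i)\ge-E_{i-1}/2$, and (3.3) follows.

Let $j$ be the last index of the stage. By (B1), $F_j(x^*)\le\frac12\|x^k-x^*\|^2$. Therefore

$$\|w^j-x^*\|^2\le\|x^k-x^*\|^2+E_j.$$

Since the stage is successful, $E_j\le D^2/9$ and $\|w^j-x^k\|\ge D-\sqrt{E_j}\ge2D/3$. Nonexpansiveness of $P_C$ now gives

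$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\tfrac12\|x^k-x^*\|^2+\tfrac12\|w^j-x^*\|^2-\tfrac14\|w^j-x^k\|^2\\&\le\|x^k-x^*\|^2-D^2/18.\end{aligned}$$

As $D>\delta/2$, this proves (3.2).

**Claim 3:** *No stage with $J\ge9\mu^2/\varepsilon^2$ fails.*

Suppose that the stage reaches Step 3, so that $D>r$. For $i<j$, condition (B2) gives $\|b^i-a\|\le\mu$. Subdividing the segment $[x^k,y^j]\subset C$ gives

$$\|b^j-a\|\le\mu\lceil D/\delta\rceil\le\mu D/r.$$

Since $j\le J$, we obtain

$$E_j\le J\lambda^2\frac{\mu^2D^2}{r^2}=\frac{\mu^2D^2}{\varepsilon^2J}\le\frac{D^2}9.$$

It remains to count. By Claim 3, $J$ never exceeds $\bar J=\max\{1,18\mu^2/\varepsilon^2\}$. A stage uses at most $J+1$ evaluations and $J+1$ projections. Each failed stage doubles $J$, so the failed stages together use at most $2\bar J$ of each. They leave $x^k$ unchanged, so Claim 2 allows at most $72R^2/\delta^2$ successful stages. Including the terminating stage, the total is at most

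$$(72R^2/\delta^2+1)(\bar J+1)+2\bar J,$$

which is bounded by (3.1). □

The next theorem shows that the order of (3.1) cannot be improved, even under all the hypotheses of [12].

**Theorem 3.4.** *Let $\delta,\varepsilon>0$, $R\ge46\delta$ and $\mu\ge17\varepsilon$. There are a dimension $m$, a polytope $C\subset\mathbb R^m$ containing $x^0=0$, and a finite family $\mathcal A$ of mappings $\mathbb R^m\to\mathbb R^m$ with the following properties.*

(a) *Every $A\in\mathcal A$ is continuous, is pseudomonotone on $C$, and satisfies $\|A\|\le\mu/2$ on $\mathbb R^m$. In particular, it satisfies (1.2). It has a zero $x^*\in C$ with $\|x^*\|\le R$.*

(b) *For every randomized algorithm with fewer than*

$$4\cdot10^{-7}\Big(\frac{R\mu}{\delta\varepsilon}\Big)^2\tag{3.4}$$

*evaluations, there is $A\in\mathcal A$ for which it returns a $(\delta,\varepsilon)$-solution with probability at most $1/100$.*

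*Proof.* We construct a normalized family for arbitrary integers $N,n\ge1$ and rescale it at the end. Put

$$H=4\sqrt n,\qquad\delta_0=\frac{\sqrt n}{32},\qquad\kappa=\frac1{96n\sqrt N},\qquad Q=\Big\lceil\frac{100NnH}\kappa\Big\rceil.$$

*The feasible set.* Take a rooted $Q$-ary tree of depth $n$, and attach to every leaf its own path of $n$ further links, called its *tail*. The routes from the root to the ends of the tails are indexed by the words $\sigma\in\{1,\dots,Q\}^n$. For $l\le n$, the $l$-th link of route $\sigma$ is determined by $\sigma_1,\dots,\sigma_l$. Let $\chi_\sigma$ be the link incidence vector of this route, so that $\|\chi_\sigma\|^2=2n$. Define

$$K=\Big\{\sum_\sigma h_\sigma\chi_\sigma:\ h_\sigma\ge0,\ \sum_\sigma h_\sigma\le H\Big\},\qquad C=K^N.$$

Thus $x=(x_1,\dots,x_N)\in C$ lists the link flows in $N$ copies of the network, each carrying a total flow of at most $H$.

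*The mappings.* The family is indexed by $\theta=(\theta^1,\dots,\theta^N)$, where $\theta^i$ is a route in copy $i$. For $l\le n$, let $e_{i,l}\in\mathbb R^m$ be the coordinate vector of the $l$-th link of $\theta^i$. For $x\in C$, put

$$f_{i,l}(x)=\langle e_{i,l},x\rangle,\qquad f_i(x)=(f_{i,1}(x),\dots,f_{i,n}(x)).$$

With $\psi$, $\alpha$ and $p$ from Section 2, define

$$z_i(x)=\psi(f_i(x)),\qquad u_i(x)=\sum_{l=1}^n\alpha_l(f_i(x))\,e_{i,l},$$

$$A_\theta(x)=-\sum_{i=1}^Np_i(z(x))\,u_i(x).\tag{3.5}$$

Outside $C$, set $A_\theta(x)=A_\theta(P_C(x))$.

**Claim 1:** *$A_\theta$ is continuous, has norm at most $1/2$, is pseudomonotone on $C$, and has a zero in $C$ of norm $\sqrt{2nN}$.*

Continuity follows from Lemmas 2.5(iii) and 2.6. The vectors $u_i(x)$ are mutually orthogonal and have norm at most one, so $\|A_\theta(x)\|\le1/2$.

The point $x^*=(\chi_{\theta^1},\dots,\chi_{\theta^N})$ belongs to $C$ and has the stated norm. By Lemma 2.6(ii), $z_i(x^*)\ge1$ for all $i$. Hence $A_\theta(x^*)=0$.

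By Lemma 2.6(i),

$$z_i(y)-z_i(x)\le\langle u_i(x),y-x\rangle\quad\forall x,y\in C.\tag{3.6}$$

Suppose that $x,y\in C$ and $\langle A_\theta(x),y-x\rangle\ge0$. Multiplying (3.6) by $p_i(z(x))\ge0$ and summing gives $\langle p(z(x)),z(y)-z(x)\rangle\le0$. Now use (3.6) with $x$ and $y$ interchanged, followed by Lemma 2.5(iv):

$$\langle A_\theta(y),y-x\rangle=\sum_ip_i(z(y))\langle u_i(y),x-y\rangle\ge\langle p(z(y)),z(x)-z(y)\rangle\ge0.$$

**Claim 2:** *If $x,y\in C$ and $\|x-y\|\le\delta_0$, then $\|p(z(x))-p(z(y))\|\le1/4$.*

This step uses the shape of $C$. Feasible flows do not increase along a route, so $\min_lf_{i,l}=f_{i,n}$ on $C$. By Lemma 2.6(ii),

$$0\le z_i-f_{i,n}\le3\kappa n\quad\text{on }C.$$

Each of the $n$ links in the tail of $\theta^i$ also carries the flow $f_{i,n}$. Consequently,

$$n\sum_i|f_{i,n}(x)-f_{i,n}(y)|^2\le\|x-y\|^2.$$

It follows that

$$\|z(x)-z(y)\|\le\frac{\delta_0}{\sqrt n}+3\kappa n\sqrt N=\frac1{16},$$

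and Lemma 2.5(iii) proves the claim.

**Claim 3:** *If $x\in C$ and $z_i(x)\le1/2$ for some $i$, then $x$ is not a $(\delta_0,\varepsilon_0)$-solution for any $\varepsilon_0<1/(16\sqrt n)$.*

Put $p=p(z(x))$, so that $\|p\|=1/2$ by Lemma 2.5(ii). Define $d=(d_1,\dots,d_N)$ by

$$d_i=p_i\,(\chi_{\theta^i}-x_i/H).\tag{3.7}$$

The point $x_i+d_i$ is a convex combination of $x_i$ and $H\chi_{\theta^i}$, so $x+d\in C$. The vectors $\chi_{\theta^i}$ and $x_i/H$ are nonnegative and have squared norm at most $2n$. Hence $\|d_i\|^2\le4np_i^2$ and $\|d\|\le\sqrt n$.

Let $y\in C$ satisfy $\|y-x\|\le\delta_0$, and put $p'=p(z(y))$. By Claim 2,

$$\langle p',p\rangle\ge\|p\|^2-\|p\|\,\|p'-p\|\ge\tfrac18.$$

If $p'_i>0$, then $z_i(y)<1$, and Lemma 2.6(ii) gives

$$\langle u_i(y),x\rangle\le\langle u_i(y),y\rangle+\delta_0\le1+\delta_0\le H/2.$$

The coefficients of $u_i(y)$ sum to one and are supported on the route $\theta^i$. Therefore

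$$\langle A_\theta(y),d\rangle=-\sum_ip'_ip_i\Big(1-\frac{\langle u_i(y),x\rangle}H\Big)\le-\frac12\langle p',p\rangle\le-\frac1{16}.\tag{3.8}$$

The same bound holds for every convex combination $v$ of such values $A_\theta(y)$. Since $\varepsilon_0\|d\|<1/16$, condition (2.1) fails at the feasible point $x+d$.

**Claim 4:** *If $\theta$ is uniformly distributed, an algorithm with fewer than $Nn$ evaluations returns a point $\hat x$ with $z_N(\hat x)\le1/2$ with probability at least $99/100$.*

Concatenate the words $\theta^1,\dots,\theta^N$ into $Nn$ independent uniform symbols. Position $t=(i-1)n+l$ corresponds to link $l$ in copy $i$.

Let $A^{[t]}$ be the mapping obtained from (3.5) by two changes. The terms with index greater than $i$ are deleted, and in copy $i$ the minimum (2.3) is restricted to weights supported on $\{1,\dots,l\}$. Since $p_j(z)$ depends only on $z_1,\dots,z_j$, the mapping $A^{[t]}$ depends only on the first $t$ symbols.

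Suppose that $x\in C$ and $f_{i,l}(x)\le\kappa$. By Lemma 2.6(iii), the restriction changes neither $z_i(x)$ nor $u_i(x)$. By Lemma 2.6(ii), $z_i(x)\le4\kappa n\le1/2$. The deleted terms therefore vanish, by Lemma 2.5(ii). We have shown that

$$f_{i,l}(x)\le\kappa\ \Longrightarrow\ A_\theta(x)=A^{[t]}(x)\ \text{ and }\ z_i(x)\le\tfrac12.\tag{3.9}$$

We may assume that all queries lie in $C$, because $A_\theta=A_\theta\circ P_C$. By adding unused queries, we may also assume that there are exactly $Nn-1$ of them. Regard the returned point as query number $Nn$.

Consider the simulated run in which query $t$ is answered by $A^{[t]}$. In this run, the $t$-th query $\xi^t$ depends only on the seed and the first $t-1$ symbols. Conditionally on these, the link at position $t$ is uniformly distributed among the $Q$ links leaving a fixed node. The flows of $\xi^t$ on those links are nonnegative and sum to at most $H$. Thus

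$$\Pr\big[f_{i,l}(\xi^t)>\kappa\big]\le\frac H{\kappa Q}\le\frac1{100Nn}.$$

With probability at least $99/100$, none of these $Nn$ events occurs. In that case, (3.9) and induction on $t$ show that the simulated and the true runs coincide. Applying (3.9) with $t=Nn$ gives $z_N(\hat x)\le1/2$.

*Rescaling.* Choose

$$n=\Big\lfloor\frac{\mu^2}{289\varepsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{R^2}{2048\delta^2}\Big\rfloor,\qquad\rho=\frac\delta{\delta_0}.$$

The hypotheses give $n,N\ge1$. Replace $C$ by $\rho C$ and $A_\theta$ by $\mu A_\theta(\cdot/\rho)$. The zero from Claim 1 now has norm $32\delta\sqrt{2N}\le R$, which proves (a).

A $(\delta,\varepsilon)$-solution of the rescaled problem corresponds to a $(\delta_0,\varepsilon/\mu)$-solution of the normalized one, and $\varepsilon/\mu\le1/(17\sqrt n)$. By Claims 3 and 4, an algorithm with fewer than $Nn$ evaluations succeeds with probability at most $1/100$ on average over $\theta$. Hence the same is true for at least one $\theta$. Finally, $\lfloor t\rfloor\ge t/2$ for $t\ge1$, so

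$$Nn\ge\frac1{4\cdot289\cdot2048}\Big(\frac{R\mu}{\delta\varepsilon}\Big)^2.$$

This is at least (3.4), which proves (b). □

**Remark 3.5.** (a) When $R\ge46\delta$ and $\mu\ge17\varepsilon$, the bound (3.1) is at most $1300\,(R\mu/(\delta\varepsilon))^2$. The two theorems therefore prove (1.3), with no logarithmic gap. We have not optimized the constants.

(b) Algorithm 3.2 does not use $R$ or $\mu$, and it stores a fixed number of vectors. Its step size is halved at most $\log_2\bar J$ times during a run and is never reset. The proof of Theorem 3.3 applies without change in a real Hilbert space.

(c) The permanent reduction of the step after a failed test follows [12]. Step 2 is dual averaging [18] with a prediction of the next value [20]. Step 3 combines Tseng's correction [22] with Krasnosel'skii–Mann averaging (see [3]). Collecting nearby values to obtain either progress or a certificate is also the principle behind [7, 14, 24].

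(d) Hard problems that reveal one coordinate per query go back to Nemirovski and Yudin [17]; see also [4]. The additional feature of (3.5) is the network. On $C$, the function $z_i$ is uniformly close to a $1/\sqrt n$-Lipschitz function, although its gradients $u_i$ reveal only one new link at a time. This lets $N$ problems of cost $n$ be placed in series without creating approximate solutions between them.

(e) The dimension in Theorem 3.4 is of order $NnQ^n$. The theorem concerns bounds that are independent of $m$, and it does not exclude better bounds in moderate dimension.

## 4 Further Analysis

We now examine what happens when the accuracy criterion or the hypotheses are changed.

### 4.1 Pointwise residuals

Part (a) below explains why a relaxed criterion is needed for the class of [12]. Parts (b) and (c) show that the Hölder exponent $2/\nu$ of [8] is attained by Algorithm 3.2 and is optimal for $\nu\le1/2$.

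**Corollary 4.1.** (a) *Fix $R,\delta,\varepsilon>0$ and $\mu\ge17\varepsilon$. Consider the problems, in all dimensions, in which $A$ is continuous, is pseudomonotone on $C$, satisfies (1.2), and has a solution within distance $R$ of $x^0$. No finite number of evaluations guarantees an $\varepsilon$-solution of all these problems with probability greater than $1/100$.*

(b) *Suppose that (B1) holds and that $\|A(x)-A(y)\|\le L\|x-y\|^\nu$ on $C$, where $L$ and $\nu\in(0,1]$ are known. Then Algorithm 3.2, with suitable tolerances, finds an $\varepsilon$-solution in at most $20\,[72R^2(2L/\varepsilon)^{2/\nu}+3]$ evaluations.*

(c) *If $0<\nu\le1/2$, every randomized algorithm that finds an $\varepsilon$-solution with probability greater than $1/100$ for all pseudomonotone problems in (b), in all dimensions, needs at least $\lfloor\frac12R^2(L/(17\varepsilon))^{2/\nu}\rfloor$ evaluations.*

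*Proof.* (a) Apply Theorem 3.4 with an arbitrarily small $\delta'$ in place of $\delta$. Its mappings have norm at most $\mu/2$, so they satisfy (1.2) for the given $\delta$. Every $\varepsilon$-solution is a $(\delta',\varepsilon)$-solution, and (3.4) tends to infinity as $\delta'\to0$.

(b) Use the tolerances $\delta=(\varepsilon/(2L))^{1/\nu}$ and $\varepsilon/2$. Then (B2) holds with $\mu=\varepsilon/2$, and (3.1) gives the stated count. The returned pair $(x,v)$ satisfies $\|v-A(x)\|\le\varepsilon/2$, so $x$ is an $\varepsilon$-solution.

(c) Take $n=1$ in the normalized construction. Then $u_i=e_{i,1}$ is constant, and $z_i$ differs from $f_{i,1}$ by a constant. Lemma 2.5 gives

$$\|A_\theta(x)-A_\theta(y)\|\le\min\{1,\|x-y\|^{1/2}\}\le\|x-y\|^\nu.$$

Put $\rho=(17\varepsilon/L)^{1/\nu}$ and $N=\lfloor R^2/(2\rho^2)\rfloor$; we may assume $N\ge1$. On $\rho C$, the mappings $17\varepsilon A_\theta(\cdot/\rho)$ are pseudomonotone and satisfy the hypotheses of (b). Claims 3 and 4 in the proof of Theorem 3.4, with $\varepsilon_0=1/17$, show that $N$ evaluations are necessary. □

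### 4.2 Convergence without the oscillation bound

Decreasing the tolerances gives the convergence conclusion of [12] without condition (1.2).

**Corollary 4.2.** *Let $A$ be continuous and pseudomonotone on $C\subset\mathbb R^m$, and let $Sol(A,C)\ne\emptyset$. Run Algorithm 3.2 successively with positive tolerances $\delta_t\to0$ and $\varepsilon_t\to0$, starting each run from the last point $x^k$ of the preceding one. Then every run terminates, and the returned points converge to a solution.*

*Proof.* The proof of (3.2) did not use (B2). Hence the distance from the points $x^k$ to each solution is nonincreasing throughout all runs, and each run has finitely many successful stages.

Fix a run. The feasible points within distance $r$ of some $x^k$ lie in a compact set, on which $\|A\|\le G_1$, say. Every $y^j$ satisfies

$$\|y^j-x^k\|\le\lambda\|s\|\le rG_1/\varepsilon.$$

Thus all evaluation points lie in a compact set independent of $J$, on which $\|A\|\le G_2$. It follows that $E_j\le4G_2^2r^2/(\varepsilon^2J)$. No stage fails once $J$ is large, so the run terminates.

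Let $(\hat x^t,v^t)$ be the output of run $t$, and let $c^t$ be its last point $x^k$. Then $\{c^t\}$ is bounded and $\|\hat x^t-c^t\|\le\delta_t/2$. Choose a subsequence along which $c^t\to\bar x\in C$. By continuity, $v^t\to A(\bar x)$ along this subsequence. Passing to the limit in (2.1) gives $\bar x\in Sol(A,C)$. The sequence $\|c^t-\bar x\|$ is therefore nonincreasing, and it has a subsequence tending to zero. Hence $\hat x^t\to\bar x$. □

### 4.3 Monotone mappings

The following comparison uses the known technique of recursive regularization, introduced by Allen-Zhu [1] and developed in [5, 9]. We give a proof for the criterion of Definition 2.3.

**Proposition 4.3.** *Let $A$ be continuous and monotone on $C$, with $\|A\|\le G$ on $C$ and a solution within distance $R$ of $x^0$. Suppose that $G$ and $R$ are known, $0<\varepsilon\le G$ and $0<\delta\le R/2$. Then a $(\delta,\varepsilon)$-solution can be found with*

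$$O\big((G/\varepsilon)^2\log^3(R/\delta)\big)$$

*evaluations and projections.*

*Proof.* Put $I=\lceil\log_2(R/\delta)\rceil$, $\eta=\varepsilon/(10I)$ and $\sigma_i=2^i\eta/R$. Let $A_{-1}=A$ and $c^0=x^0$, and let $z^{-1}$ be the given solution. For $0\le i<I$, define

$$A_i=A_{i-1}+\sigma_i(\cdot-c^i).$$

This mapping is continuous and strongly monotone, so VI$(A_i,C)$ has a unique solution $z^i$ [10]. We construct the points $c^i$ so that

$$\|c^i-z^{i-1}\|\le\eta/\sigma_i.\tag{4.1}$$

This holds for $i=0$. Suppose that it holds for $i$. The variational inequalities for $z^i$ and $z^{i-1}$, together with the monotonicity of $A_{i-1}$, give $\langle z^i-c^i,z^{i-1}-z^i\rangle\ge0$. Hence

$$\|z^i-c^i\|\le\eta/\sigma_i,\qquad\|z^i-z^{i-1}\|\le\eta/\sigma_i.\tag{4.2}$$

Write $A_i=A+\sigma(\cdot-\bar c)$, where $\sigma=\sum_{l\le i}\sigma_l\in[\sigma_i,2\sigma_i)$. Starting from any $w^0\in C$, iterate

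$$w^{t+1}=P_C\Big(\frac{tw^t+\bar c-A(w^t)/\sigma}{t+1}\Big),\qquad t=0,1,\dots$$

The point $z^i$ is fixed by each of these steps. Nonexpansiveness of $P_C$ and monotonicity of $A$ therefore give

$$(t+1)^2\|w^{t+1}-z^i\|^2\le t^2\|w^t-z^i\|^2+4G^2/\sigma^2.$$

Thus $\|w^t-z^i\|^2\le4G^2/(\sigma^2t)$. Taking $c^{i+1}=w^t$ with $t=\lceil16G^2/\eta^2\rceil$ proves (4.1) for $i+1$. All $I$ rounds together cost $O(I^3G^2/\varepsilon^2)$.

Now put $z=z^{I-1}$ and $\sigma=\sum_{l<I}\sigma_l$. Then $\|c^I-z\|\le\delta$ and $\sigma\le2\eta/\delta$. Apply Algorithm 3.2 to $A_{I-1}$, starting from $c^I$, with tolerances $\delta$ and $\varepsilon/2$. Assumption 3.1 holds with distance bound $\delta$ and oscillation bound $2G+2\eta$, so this run costs $O(G^2/\varepsilon^2)$.

By (3.2), every point $y$ that enters the returned average lies within distance $3\delta/2$ of $z$. By (4.2), $\|z-c^l\|\le2\eta/\sigma_l$ for $l<I$. Therefore

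$$\|A_{I-1}(y)-A(y)\|\le\sum_{l<I}\sigma_l\|y-c^l\|\le2I\eta+3\eta\le\varepsilon/2.$$

The returned point is thus a $(\delta,\varepsilon)$-solution for $A$. □

Take $G=\mu/2$ and keep $R$, $\mu$ and $\varepsilon$ fixed, with $\mu\ge17\varepsilon$. As $\delta\to0$, bounded continuous monotone problems cost $O(\log^3(1/\delta))$ evaluations. By Theorems 3.3 and 3.4, bounded continuous pseudomonotone problems cost $\Theta(\delta^{-2})$ in unrestricted dimension.

### 4.4 The role of the feasible set

Under its own hypotheses, Algorithm 3.2 has optimal order even without constraints.

**Corollary 4.4.** *Let $R\ge46\delta$ and $\mu\ge17\varepsilon$. The lower bound (3.4) also holds when the feasible set is $\mathbb R^m$ with $m$ large enough, for mappings that have norm at most $\mu$ and satisfy (B1), but need not be continuous or pseudomonotone.*

*Proof.* Use the normalized construction, and write $\bar y=P_C(y)$. Put $\zeta(y)=0$ on $C$ and $\zeta(y)=(y-\bar y)/(2\|y-\bar y\|)$ elsewhere. Define

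$$B_\theta(y)=A_\theta(\bar y)+\zeta(y).$$

Then $\|B_\theta\|\le1$. For the zero $x^*$ of $A_\theta$, Proposition 2.1 gives

$$\langle B_\theta(y),y-x^*\rangle\ge\langle A_\theta(\bar y),\bar y-x^*\rangle-\tfrac12\|y-\bar y\|+\tfrac12\|y-\bar y\|\ge0.$$

Since $\zeta$ does not depend on $\theta$, Claim 4 in the proof of Theorem 3.4 applies to the projection $\bar x$ of the returned point $x$.

Suppose that $z_N(\bar x)\le1/2$, and define $p$ and $d$ at $\bar x$ as in (3.7). If $\|y-x\|\le\delta_0$, then $\|\bar y-\bar x\|\le\delta_0$. The vector $d'$ with blocks $p_i(\chi_{\theta^i}-\bar y_i/H)$ satisfies

$$\bar y+d'\in C,\qquad\|d-d'\|\le\frac{\delta_0}{2H}=\frac1{256}.$$

Hence $\langle\zeta(y),d\rangle\le1/512$, and (3.8) gives

$$\langle B_\theta(y),d\rangle\le-\frac{31}{512}<-\frac1{17}.$$

Every convex combination of these values therefore has norm greater than $1/(17\sqrt n)$. The rescaling is the same as before. □

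We do not know whether (1.3) remains a lower bound for unconstrained problems whose mapping is pseudomonotone on all of $\mathbb R^m$. The proof of Theorem 3.4 uses the constraints in Claim 2 and does not cover that subclass.

## 5 Conclusion

For the class of non-Lipschitz pseudomonotone variational inequalities considered in [12], we have established the following.

1. When $R\ge46\delta$ and $\mu\ge17\varepsilon$, the dimension-free complexity of finding a $(\delta,\varepsilon)$-solution is $\Theta((R\mu/(\delta\varepsilon))^2)$.
2. A deterministic linesearch-free algorithm with one projection per evaluation attains this order. In that range, line searches, extra projections and randomization improve the worst case by at most a constant factor.
3. For bounded continuous mappings, passing from monotonicity to pseudomonotonicity changes the dimension-free dependence on $1/\delta$ from polylogarithmic to quadratic.

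The exact complexity on $\mathbb R^m$ or a ball, and the smallest dimension in which the lower bound holds, remain to be determined. It would also be useful to know whether Algorithm 3.2 can be accelerated on structured non-Lipschitz problems such as those in [6].

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, in: *Advances in Neural Information Processing Systems* 31, 2018.

[2] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[5] L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.* 25 (2024).

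[6] X. Chen, C.T. Kelley and L. Wang, A projection Anderson acceleration algorithm for non-quasi-monotone variational inequalities with Hölder continuous terms, arXiv:2610.18370.

[7] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, in: *Proc. 40th International Conference on Machine Learning*, 2023.

[8] C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* 60 (2015) 277–310.

[9] D. Davis and D. Drusvyatskiy, Complexity of finding near-stationary points of convex functions stochastically, arXiv:1802.08556.

[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[11] A.A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* 13 (1977) 14–22.

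[12] T.N. Hai, Linesearch-free algorithms for solving pseudomonotone variational inequalities, *Pac. J. Optim.* 17 (2021) 269–288.

[13] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, in: *Proc. 36th Conference on Learning Theory*, 2023.

[14] I.V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, Berlin, 2001.

[15] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* 12 (1976) 747–756.

[16] Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020) 383–410.

[17] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Yu. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.* 120 (2009) 221–259.

[19] H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.

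[20] A. Rakhlin and K. Sridharan, Online learning with predictable sequences, in: *Proc. 26th Conference on Learning Theory*, 2013.

[21] A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[22] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[23] M. Wang, H. Liu and J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349.

[24] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, in: *Proc. 37th International Conference on Machine Learning*, 2020.
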